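\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=26mm,vmargin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{example}[theorem]{Example}

\newcommand{\problem}[3]{\par\medskip\noindent
\textbf{Name}: #1\\
\textbf{Instance}: #2\\
\textbf{Question}: #3\par\medskip}

\begin{document}

\title{Splitting, merging and annexation in weighted voting games:\\
four hardness proofs from one game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the players of a weighted voting game are paid according to a power index, they may profit from dividing or pooling their weights. Aziz and Paterson gave four NP-hardness results for recognising such opportunities. Three concern the normalised Banzhaf index: splitting (even into two equal parts), merging and annexation. The fourth concerns merging under the Shapley-Shubik index. We give a short proof of all four from a single game. For splitting and annexation, a symmetry replaces the case analysis of critical coalitions. For merging, nothing is counted, and the argument applies to every non-negative index which sums to one and vanishes exactly on dummies. That argument merges many players. A supplementary argument, with the quota lowered by one, recovers hardness for merges of two players under the Banzhaf and Shapley-Shubik indices.
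\end{abstract}

\section{Introduction}

\subsection{Motivation}

Power in a weighted voting game (WVG) is not additive. A player may gain by appearing under several names, several players may gain by appearing under one, and a player may gain by acquiring the votes of others. The main result of Aziz and Paterson~\cite[Propositions 5.1, 6.2, 6.3 and 6.4]{AP} is that each of the following is NP-hard to decide:
\begin{itemize}
\item whether a player can raise its Banzhaf index by splitting, even if the only split allowed is into two equal parts;
\item whether a given coalition raises its total Banzhaf index by merging;
\item whether a given annexation raises the Banzhaf index of the annexer;
\item whether a given coalition raises its total Shapley-Shubik index by merging.
\end{itemize}

Their arguments build three games from an instance of PARTITION and evaluate the indices before and after the manipulation. For the Banzhaf index, the work is in the denominator: the critical coalitions of every player are sorted by weight and counted. For the Shapley-Shubik index, it is in a comparison of factorials.

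Two observations remove this work. First, suppose that a few small players serve only to break ties among the others. Then the number of coalitions in which the others are critical does not depend on the rule for breaking ties, so it never has to be analysed. Second, a bloc which becomes a dictator receives the whole payoff. It therefore gains exactly when some outsider was not a dummy, whichever of the two indices is used.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related} discusses earlier proofs and the origin of our tools. Section~\ref{sec:splitting} establishes the first observation. Section~\ref{sec:complexity} deduces the hardness of splitting. Section~\ref{sec:merging} uses the same game for annexation and merging, which completes the proof of the four results, and then adds the case of two merging players. The only fact used without proof is the NP-hardness of PARTITION.

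\section{Preliminaries}\label{sec:prelim}

\begin{definitions}
The \emph{weighted voting game} $v=[q;w_1,\ldots,w_n]$ has players $N=\{1,\ldots,n\}$, weights $w_i\geq 0$ and a quota $0<q\leq w(N)$, where $w(S)=\sum_{i\in S}w_i$. A coalition $S$ \emph{wins} if $w(S)\geq q$ and \emph{loses} otherwise. A \emph{swing} of player $i$ is a losing coalition $C\subseteq N\setminus\{i\}$ such that $C\cup\{i\}$ wins. We write $\eta_i(v)$ for the number of swings of $i$, and call $i$ a \emph{dummy} if $\eta_i(v)=0$.
\end{definitions}

\begin{definitions}
The (normalised) \emph{Banzhaf index} of $i$ is $\beta_i(v)=\eta_i(v)/\sum_{j\in N}\eta_j(v)$. The \emph{Shapley-Shubik index} $\phi_i(v)$ is the probability that, in a uniformly random ordering of $N$, the predecessors of $i$ form a swing of $i$. We call an index \emph{regular} if, in every WVG, its values are non-negative, sum to $1$, and vanish exactly on the dummies.
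\end{definitions}

The Banzhaf index is regular by definition. So is the Shapley-Shubik index, because each ordering passes from losing to winning exactly once, and each subset of $N\setminus\{i\}$ is the set of predecessors of $i$ in some ordering.

\begin{definitions}
A \emph{split} replaces a player by sub-players with the same total weight. A \emph{merge} replaces a coalition $S$ by one player of weight $w(S)$, called the \emph{bloc}. Neither changes the quota or the other weights. A split or merge is \emph{beneficial} if the total index of the new players strictly exceeds that of the players they replace. An \emph{annexation} of $S\subseteq N\setminus\{i\}$ by $i$ is a merge of $S\cup\{i\}$. It is \emph{beneficial} if the index of the bloc strictly exceeds the original index of $i$ alone.
\end{definitions}

Input games have integer weights and quota, written in binary. Our proofs hold whether or not the weights of sub-players must also be integers.

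\section{Related work}\label{sec:related}

Bachrach and Elkind~\cite{BE} began the computational study of splitting, for the Shapley-Shubik index. Their paper and~\cite{AP} were combined and extended in the journal article~\cite{ABEP}, where merging is again treated by a separate calculation for each index. Rey and Rothe~\cite{RR} proved the stronger bound of PP-hardness for merging and splitting under the Shapley-Shubik and probabilistic Banzhaf indices. Their proofs pass through a chain of reductions between counting problems and do not cover the normalised Banzhaf index.

Our ingredients are standard. Encoding a number problem in the question of whether a small player is a dummy goes back to the early hardness results for power indices~\cite{PK,MM}. We claim no novelty for the game in Section~\ref{sec:complexity}: as we recall it, the splitting reduction of~\cite{BE,ABEP} uses the same two small players, with a different scaling of the large weights. The symmetry in Proposition~\ref{prop:large} is an instance of the fact that a game and its dual have the same numbers of swings; see Dubey and Shapley~\cite{DS}. Complementation is also implicit in~\cite{AP}, where it is applied only to the solutions of the PARTITION instance. The random arrival times in Section~\ref{sec:pairs} come from Owen~\cite{Owen}. What we offer is the analysis: duality disposes of the Banzhaf denominator in one step, and merging into a dictator avoids evaluating any index.

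We also point out an error in the splitting reduction of~\cite{AP}. That comment concerns the 2009 arXiv text only. We have not checked the corresponding proof in~\cite{ABEP}.

\section{Splitting a casting vote}\label{sec:splitting}

\subsection{Background}

All the effects that we need occur in a game with four players.

\begin{example}
In $[6;3,3,2,1]$, the last two players matter only when the first two disagree. The Banzhaf indices are $1/3$, $1/3$, $1/6$ and $1/6$.
\begin{itemize}
\item \emph{Splitting}. If the third player splits in half, giving $[6;3,3,1,1,1]$, its total rises from $1/6$ to $2/11$.
\item \emph{Annexation}. If it annexes the fourth player, giving $[6;3,3,3]$, its index rises from $1/6$ to $1/3$.
\item \emph{Merging}. If the first two players merge, giving $[6;6,2,1]$, their total rises from $2/3$ to $1$.
\end{itemize}
\end{example}

We now replace the first two players by a body in which it is hard to tell whether a tie can occur.

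\subsection{General case}

Fix positive integers $a_1,\ldots,a_k$ with even sum $2t\geq 2$, and let $K=\{1,\ldots,k\}$. Call $B\subseteq K$ \emph{balanced} if $a(B)=t$, and let $x$ be the number of balanced sets. A \emph{casting-vote game} is a WVG
\[
[\,3t+r;\ 3a_1,\ldots,3a_k,\ u_1,\ldots,u_m\,]
\qquad\text{with } u_1+\cdots+u_m=3 \text{ and } r\in\{2,3\}.
\]
The players in $K$ are \emph{large} and the other $m$ are \emph{small}. Consider a set $B$ of large players and a set $T$ of small players. The weight of $B\cup T$ is at least $3t+3$ if $a(B)>t$, and at most $3t$ if $a(B)<t$. Hence
\begin{equation}\label{eq:rule}
B\cup T \text{ wins}
\quad\Longleftrightarrow\quad
a(B)>t,\ \text{ or }\ \bigl(a(B)=t \text{ and } u(T)\geq r\bigr).
\end{equation}
In particular, if $x=0$ then every small player is a dummy.

\begin{proposition}\label{prop:large}
In a casting-vote game with $m$ small players, the large players have $2^m y$ swings in total, where $y>0$ depends only on $a_1,\ldots,a_k$.
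\end{proposition}
\begin{proof}
Fix the set $T$ of small players in the coalition. By~\eqref{eq:rule}, the large players then face one of two rules, $a(B)>t$ or $a(B)\geq t$. If $C$ and $C'$ are complementary subsets of $K\setminus\{i\}$, then $a(C)+a_i+a(C')=2t$, so
\[
a(C)\leq t<a(C)+a_i
\quad\Longleftrightarrow\quad
a(C')<t\leq a(C')+a_i .
\]
Thus each large player $i$ has equally many swings under the two rules, and each of the $2^m$ sets $T$ contributes the same total $y$. This total is positive because, under either rule, $\emptyset$ loses and $K$ wins.
\end{proof}

Suppose that $r=3$ and every $u_j$ is positive, so that a tie is won only with the support of all the small players. A swing of a small player then consists of a balanced set together with all the other small players. Each small player therefore has $x$ swings, and its Banzhaf index is
\begin{equation}\label{eq:b}
b_m=\frac{x}{mx+2^m y}.
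\end{equation}

\section{Complexity of splitting}\label{sec:complexity}

\problem{BENEFICIAL-BANZHAF-SPLIT}
{A WVG and a player $i$.}
{Does $i$ have a split which is beneficial for the Banzhaf index?}

We reduce from the following NP-hard problem~\cite{Karp}. Requiring an even sum is no restriction, since all the numbers may be doubled.

\problem{PARTITION}
{Positive integers $a_1,\ldots,a_k$ with even sum $2t$.}
{Is there a balanced set, that is, is $x>0$?}

All four results use the casting-vote game
\[
v^*=[\,3t+3;\ 3a_1,\ldots,3a_k,\ 2,\ 1\,],
\]
which can be written down in polynomial time.

\begin{proposition}\label{prop:split}
It is NP-hard to decide BENEFICIAL-BANZHAF-SPLIT, both when all splits are allowed and when only the split into two equal parts is allowed.
\end{proposition}
\begin{proof}
Take the player of weight $2$ in $v^*$. Any split of this player yields a casting-vote game. If $x=0$, all its sub-players are dummies, so no split is beneficial. If $x>0$, the split into $1$ and $1$ is beneficial, since by~\eqref{eq:b}
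\[
2b_3=\frac{2x}{3x+8y}>\frac{2x}{4x+8y}=b_2. \qedhere
\]
\end{proof}

The player of weight $1$ cannot be left out. The reduction in~\cite[Proposition 5.1]{AP} has a single small player, who splits into two that are both needed to win a tie. Since $2b_2=b_1$, that split is always neutral. For instance, from $a_1=a_2=1$ it produces $[10;8,8,2]$, where the small player has index $1/3$ and its two halves have $1/6$ each. The count given there assumes that a swing of a large player remains a swing when the small player is added. This fails when the swing is a balanced set.

\section{Merging and annexation}\label{sec:merging}

\problem{BENEFICIAL-BZ-ANNEXATION}
{A WVG, a player $i$ and a coalition $S\subset N\setminus\{i\}$.}
{Is the annexation of $S$ by $i$ beneficial for the Banzhaf index?}

\problem{BENEFICIAL-BZ-MERGE (respectively, BENEFICIAL-SS-MERGE)}
{A WVG and a coalition $S\subset N$.}
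{Is the merge of $S$ beneficial for the Banzhaf (respectively, Shapley-Shubik) index?}

\begin{proposition}\label{prop:annex}
It is NP-hard to decide BENEFICIAL-BZ-ANNEXATION, even when only one player is annexed.
\end{proposition}
\begin{proof}
Let one small player of $v^*$ annex the other. By~\eqref{eq:b}, its index changes from $b_2=x/(2x+4y)$ to $b_1=x/(x+2y)$. This is an increase if and only if $x>0$.
\end{proof}

\begin{proposition}\label{prop:merge}
For every regular index, it is NP-hard to decide whether the merge of a given coalition is beneficial. In particular, BENEFICIAL-BZ-MERGE and BENEFICIAL-SS-MERGE are NP-hard.
\end{proposition}
\begin{proof}
Merge all the large players of $v^*$. The bloc has weight $6t\geq 3t+3$ and wins alone, while the small players together lose. So the small players become dummies and the bloc has index $1$. Before the merge, the large players had a total index below $1$ if and only if some small player was not a dummy. Each small player had $x$ swings, so the merge is beneficial if and only if $x>0$.
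\end{proof}

This completes the proof of the four results. Table~\ref{tab:summary} collects the comparisons.

\begin{table}[ht]
\centering
\caption{Manipulations of $v^*$. Each is beneficial exactly when $x>0$.}
\label{tab:summary}
\smallskip
\begin{tabular}{|l|c|c|c|}\hline
 & Index & Before & After\\ \hline
SPLITTING weight $2$ in half & Banzhaf & $2x/(4x+8y)$ & $2x/(3x+8y)$\\ \hline
ANNEXATION of weight $1$ by $2$ & Banzhaf & $x/(2x+4y)$ & $x/(x+2y)$\\ \hline
MERGING the large players & any regular & $<1$ iff $x>0$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Blocs of two players}\label{sec:pairs}

The merging propositions of~\cite{AP} do not restrict the size of $S$, but the reductions given there merge only two players. This refinement also has a short proof.

\begin{proposition}
BENEFICIAL-BZ-MERGE and BENEFICIAL-SS-MERGE remain NP-hard when $|S|=2$.
\end{proposition}
\begin{proof}
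Merge two of the small players in the casting-vote game $[3t+2;3a_1,\ldots,3a_k,1,1,1]$, which has the same winning coalitions as the merging game of~\cite{AP}. Ties are decided by a majority of the three small players before the merge, and by the bloc alone after it. If $x=0$, the bloc is a dummy and does not gain. Suppose that $x>0$.

\emph{Banzhaf index.} Before the merge, each small player has $2x$ swings. Afterwards the bloc has $2x$ and the remaining small player has none. By Proposition~\ref{prop:large}, the total of the pair rises from $4x/(6x+8y)$ to $2x/(2x+4y)=4x/(4x+8y)$.

\emph{Shapley-Shubik index.} Order the players by independent arrival times, uniform on $[0,1]$. Let $p$ be the arrival time of a given small player, and let $E$ be the event that the large players preceding it form a balanced set. Then $\Pr(E)$ is positive and is the same in both games. The index of the bloc is $\Pr(E)$. An unmerged small player needs, in addition to $E$, exactly one of the other two small players to precede it. Its index is therefore $\mathbb{E}[\mathbf{1}_E\cdot 2p(1-p)]$. Since $2p(1-p)<1/2$ unless $p=1/2$, this is less than $\Pr(E)/2$, and the pair gains by merging.
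\end{proof}

\section{Conclusions}

The four hardness results of Aziz and Paterson all follow from one game, in which each manipulation pays exactly when the large players can tie. Splitting and annexation are read off from formula~\eqref{eq:b}. Merging, when the coalition may be large, needs only the regularity of the index.

These arguments give NP-hardness and do not determine the exact complexity of the problems. Our treatment of splitting also relies on a property of swing counts. It would be interesting to know which general conditions on an index make splitting hard, as regularity does for merging.

\begin{thebibliography}{9}

\bibitem{ABEP}
H.~Aziz, Y.~Bachrach, E.~Elkind and M.~Paterson.
False-name manipulations in weighted voting games.
\emph{Journal of Artificial Intelligence Research}, 40:57--93, 2011.

\bibitem{AP}
H.~Aziz and M.~Paterson.
False name manipulations in weighted voting games: splitting, merging and annexation.
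arXiv:0905.3348, 2009.

\bibitem{BE}
Y.~Bachrach and E.~Elkind.
Divide and conquer: false-name manipulations in weighted voting games.
In \emph{Proceedings of AAMAS}, 2008.

\bibitem{DS}
P.~Dubey and L.~S. Shapley.
Mathematical properties of the Banzhaf power index.
\emph{Mathematics of Operations Research}, 4(2):99--131, 1979.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{MM}
Y.~Matsui and T.~Matsui.
NP-completeness for calculating power indices of weighted majority games.
\emph{Theoretical Computer Science}, 263:305--310, 2001.

\bibitem{Owen}
G.~Owen.
Multilinear extensions of games.
\emph{Management Science}, 18(5):64--79, 1972.

\bibitem{PK}
K.~Prasad and J.~S. Kelly.
NP-completeness of some problems concerning voting games.
\emph{International Journal of Game Theory}, 19:1--9, 1990.

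\bibitem{RR}
A.~Rey and J.~Rothe.
False-name manipulation in weighted voting games is hard for probabilistic polynomial time.
\emph{Journal of Artificial Intelligence Research}, 50:573--601, 2014.

\end{thebibliography}

\end{document}
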